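# Sparse and smooth signal estimation: how many variables must be convexified together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex relaxations of $\ell_0$-constrained smoothing are built by convexifying $r$ variables at a time, and their solutions are used directly as estimators. We determine how large $r$ must be for these estimators to be statistically optimal. On a $d$-dimensional lattice, with differences of order at least $d/2$, the minimax rate is attained up to logarithms if and only if $r\ge 1+d/2$. Below this threshold the error is polynomially larger, even with the best decomposition of the objective and with tuning parameters chosen knowing the true signal. In particular, the pairwise relaxations of Atamtürk, Gómez and Han are rate optimal for time series, and up to a logarithm for images. The smooth lasso, the perspective relaxation and Shor's semidefinite relaxation are not. For very sparse signals we find the exact exponent of every level, and each level up to the threshold improves polynomially on the previous one.

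**Keywords.** Mixed-integer quadratic optimization, perspective formulation, smooth lasso, minimax rates.

## 1. Introduction

Suppose that a nonnegative signal $x^*$ on a lattice is observed in noise, and is known to be both sparse and smooth. These two priors suggest the estimator
$$\min_{x\ge 0}\ \|y-x\|^2+\lambda\|Px\|^2\quad\text{subject to}\quad\|x\|_0\le k,\tag{1}$$
where $P$ is a difference operator. In practice (1) is replaced by a convex relaxation. The $\ell_1$ and perspective relaxations treat one variable at a time. Atamtürk, Gómez and Han [4] convexify two variables at a time, and observe experimentally that the resulting estimators have smaller errors than the $\ell_1$ estimator. Other work convexifies $r$ variables at a time [3, 9].

Such relaxations are usually compared through their objective values. We ask instead how large $r$ must be for the *relaxed solution* to estimate $x^*$ at the best possible rate.

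Let $V=(\mathbb Z/N\mathbb Z)^d$ and $n=N^d$. Let $\Delta_1,\dots,\Delta_d$ be the forward differences along the axes, and let $P_j$ be the matrix that stacks $\Delta_1^j,\dots,\Delta_d^j$. Fix an integer $m\ge d/2$ and put $P=P_m$. The model of [4] corresponds to $m=1$. We observe $y=x^*+\varepsilon$, where $\varepsilon\sim N(0,I)$ and
$$x^*\in\mathcal S=\{x\in\mathbb R^V_+:\ \|x\|_0\le k,\ \|Px\|\le R\}.$$
Throughout, $n$ is large and, for a fixed $\delta>0$,
$$k\le n^{1-\delta},\qquad n^{\delta}k^{1-2m/d}\le R^2\le n^{-\delta}k.\tag{2}$$
The lower bound on $R$ lets signals rise above the noise level. The upper bound makes smoothness informative. In this range the minimax squared error has order
$$\mathcal R^*=(k\log n)^{\frac{2m}{2m+d}}R^{\frac{2d}{2m+d}}.$$

### Contributions and outline

We show that convexifying $1+\lceil d/2\rceil$ variables at a time attains $\mathcal R^*$, with one extra logarithm when $d$ is even. A conic quadratic formulation of size $O(n)$ suffices.

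Our main result is the converse. For $j=r-1<d/2$, define
$$\mathcal R_j=\min\Big\{\big(k(n/k)^{\gamma_j}\big)^{\frac{2m}{2m+d}}R^{\frac{2d}{2m+d}},\ \ k^{\frac{m}{m+j}}R^{\frac{2j}{m+j}}\Big\},\qquad \gamma_j=\frac{d-2j}{4m-2j}.$$
This exceeds $\mathcal R^*$ by a power of $n$. We construct one signal on which, with high probability, every solution of the level-$r$ relaxation has squared error at least of order $\mathcal R_j/\log^2n$, for all tuning parameters simultaneously. For $m=1$ the results are as follows, up to logarithms.

| Estimator | Time series ($d=1$) | Images ($d=2$) |
|---|---|---|
| Minimax, `pairwise`, `decomp` | $(kR)^{2/3}$ | $k^{1/2}R$ |
| $\ell_1$ (exact rate); `persp` and Shor (lower bound) | $\min\{(n/k)^{1/6}(kR)^{2/3},\,k\}$ | $\min\{(n/k)^{1/4}k^{1/2}R,\,k\}$ |

Section 2 defines the relaxations and discusses earlier work. Sections 3 and 4 prove the upper and lower bounds. Section 5 combines them, and Section 6 concludes.

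### Notation

Positive constants $c,C$ depend only on $d,m,r,\delta$ and may change between occurrences. We write $\asymp$ for equality up to such constants. The norm $\|\cdot\|$ is Euclidean, $\|v\|_A^2=v'Av$, and
$$Q=I+\lambda P'P,\qquad Q_H=I+H^{2m}P'P.$$
Products of vectors are entrywise, and $\eta\Gamma\eta$ means $\operatorname{diag}(\eta)\Gamma\operatorname{diag}(\eta)$. We set $0/0=0$ and $a/0=\infty$ for $a>0$. A number is *dyadic* if it lies in $\{1,2,4,\dots\}$.

## 2. Background

Apart from the $\ell_1$ approximation, each relaxation below has the form
$$\min\{\theta(z,x)-2y'x:\ x\ge0,\ z\in[0,1]^V,\ \mathbf 1'z\le k\}.\tag{3}$$
Here $\theta$ is convex and equals $x'Qx$ at *integer points*, where $z$ is binary and $x(1-z)=0$. The *penalized form* replaces the budget constraint with the objective term $\tau^2\mathbf 1'z$. By Lagrangian duality, every solution for a positive budget solves the penalized form for some $\tau\ge0$.

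### 2.1. Separable relaxations

The $\ell_1$ approximation, or smooth lasso [11], minimizes $x'Qx-2y'x+2\tau\mathbf 1'x$ over $x\ge0$. The perspective relaxation `persp` [8] uses $\theta=\sum_i x_i^2/z_i+\lambda\|Px\|^2$.

### 2.2. Pairwise relaxations

For $m=1$, the relaxation `pairwise` [2] uses
$$\theta(z,x)=\sum_i\frac{x_i^2+\lambda\sum_{i'\sim i}(x_i-x_{i'})_+^2}{z_i}.$$
The relaxation `decomp` [4] writes $x'Qx$ as a sum of convex two-variable quadratics, replaces each by its convex envelope, and maximizes over decompositions. Its function $\theta$ dominates that of `pairwise`. We omit the big-$M$ constraints of [4] until Remark 1.

### 2.3. Relaxations of level $r$

For $T\subseteq V$, let $\mathcal H_T$ be the closed convex hull of the triples $(z,x,xx'+S)$, where $(z,x)$ is an integer point indexed by $T$, $x\ge0$ and $S\succeq0$. *Level $r$* uses
$$\theta(z,x)=\min\{\langle Q,\Gamma\rangle:\ \Gamma\succeq xx',\ (z_T,x_T,\Gamma_T)\in\mathcal H_T\ \text{ for all }|T|\le r\}.$$
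It dominates every relaxation that splits $Q$ into positive semidefinite blocks of size at most $r$ and a positive semidefinite remainder, and then convexifies each block. Level 1 is the optimal perspective relaxation [7], which is equivalent to Shor's relaxation [10].

### 2.4. Related results

Exact formulations are known for Stieltjes matrices with one-signed data [13], and decision diagrams give convexifications for other structured matrices [5]. These results concern the optimization problem rather than the risk of a relaxed solution.

Hebiri and van de Geer [11] bound the error of the smooth lasso by a term of order $k\log n$ divided by a restricted eigenvalue. Rates for smooth lattice signals without sparsity are given in [15]. The closest lower bound is that of Zhang, Wainwright and Jordan [16], who construct regression designs on which coordinate-separable penalties are suboptimal for every tuning. Here the design is the identity, and the penalties are nonseparable and optimized over decompositions. We know of no earlier separation of statistical rates between the levels of these convexifications.

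## 3. Risk bounds for strong convex formulations

### 3.1. An oracle inequality

Let $\mathcal P$ be a finite family of vectors such that $M=\sum_{p\in\mathcal P}pp'$ satisfies $0\prec M\preceq Q$. Put $z_p=\min\{1,\sum_{i:p_i\ne0}z_i\}$. We call $\theta$ *strong for $\mathcal P$* if
$$\theta(z,x)\ge x'(Q-M)x+\sum_{p\in\mathcal P}\frac{(p'x)^2}{z_p}.\tag{4}$$
The right side is the rank-one strengthening of [3], and is itself a conic quadratic choice of $\theta$.

Level $r$ is strong for $\mathcal P$ whenever each $p$ has at most $r$ nonzero entries. Indeed, with $T=\operatorname{supp}p$, the closed convex constraint $(p'x)^2/z_p\le p'\Gamma p$ holds at the generators of $\mathcal H_T$. Also $\langle Q-M,\Gamma\rangle\ge x'(Q-M)x$.

The next theorem holds for any matrix $P$. Expanding the noise in difference vectors, as its proof does, is a familiar device in total variation denoising [12]. Define
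$$J(x)=\|x-x^*\|^2+\lambda\|Px\|^2,\qquad \xi_p=p'M^{-1}\varepsilon,\qquad \nu_i=\sum_{p:p_i\neq0}\xi_p^2.$$

**Theorem 1.** *Let $\theta$ be strong for $\mathcal P$ and let $\hat z,\bar z\in Z\subseteq[0,1]^V$. Suppose that $(\bar z,\bar x)$ is an integer point and that $\theta(z,x)-2y'x$ is no larger at $(\hat z,\hat x)$ than at $(\bar z,\bar x)$. Then*
$$J(\hat x)\le 3J(\bar x)+16W,\qquad W=\sup_{z\in Z}\nu'z.$$

*Proof.* Put $u=\hat x-\bar x$ and $G=\sum_p(p'\hat x)^2/\hat z_p-\hat x'M\hat x\ge0$. The hypothesis and (4) give
$$J(\hat x)+G\le J(\bar x)+2\varepsilon'u.$$
Let $w_p=1$ if the supports of $p$ and $\bar z$ meet. Otherwise $p'u=p'\hat x$, and we let $w_p=\hat z_p$. Then
$$\sum_p w_p\xi_p^2\le\nu'(\hat z+\bar z)\le2W,\qquad \sum_p\frac{(p'u)^2}{w_p}\le\|u\|_Q^2+G\le 2J(\hat x)+2J(\bar x)+G.$$
Since $\varepsilon=\sum_p\xi_p\,p$, the Cauchy–Schwarz inequality yields
$$2\varepsilon'u\le 8W+\tfrac14\big(2J(\hat x)+2J(\bar x)+G\big).$$
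Substituting and rearranging proves the claim. ∎

The quantity $W$ is the same for $Z$ and its convex hull. Thus the relaxation receives the same guarantee as the exact problem (1).

### 3.2. Rates on lattices

For $H\ge 1$ let
$$\omega_j(H)=\begin{cases}H^{-2j}&j<d/2,\\ H^{-d}\log(2H)&j=d/2,\\ H^{-d}&j>d/2.\end{cases}$$
The eigenvalue of $P_j'P_j$ at frequency $\zeta\in(-\pi,\pi]^d$ has order $|\zeta|^{2j}$. For $H\le N$ and $s\geq1$, at most $Cn(s/H)^d$ frequencies satisfy $|\zeta|\le s/H$. Summing over dyadic $s\le CH$ gives
$$\tfrac1n\operatorname{tr}(I+H^{2j}P_j'P_j)^{-1}\le C\sum_s(s/H)^ds^{-2j}\le C\omega_j(H).\tag{5}$$

**Proposition 1.** *Let $j=\min\{r-1,m\}$ and $\lambda=H^{2m}$ with $1\le H\le N$. For $x^*\in\mathcal S$, any solution of (3) at level $r$ satisfies*
$$\mathbb E\|\hat x-x^*\|^2\le 3H^{2m}R^2+Ck\,\omega_j(H)\log n.$$
*For $m=1$, the same bound holds for `pairwise` and `decomp` with $j=1$.*

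*Proof.* Let $\mathcal P$ consist of the rows of $I$ and of $H^jP_j$, all divided by $\sqrt{d+1}$. Each has at most $j+1$ nonzero entries. The inequality $s^{2j}\le1+s^{2m}$, applied in the Fourier basis, shows that $M\preceq Q$. All the stated relaxations are strong for $\mathcal P$.

We have $\sum_p\mathbb E\xi_p^2=\operatorname{tr}M^{-1}$. By translation invariance and (5), each Gaussian variable $\xi_p$ has variance at most $C\omega_j(H)$. Hence
$$\mathbb EW\le Ck\,\mathbb E\max_p\xi_p^2\le Ck\,\omega_j(H)\log n.$$
Apply Theorem 1 with $\bar x=x^*$. ∎

The proof also covers the right side of (4), which needs only $O(n)$ cones.

**Remark 1.** For $m=1$, adding the constraints $x\le\|y\|_\infty z$ of [4] increases the bound by at most $3$. Use $\bar x=\min\{x^*,\|y\|_\infty\}$, which satisfies $\|P\bar x\|\le R$. Order the coordinates by decreasing $x_i^*$. The $t$-th is truncated only if the first $t$ noise variables are negative, and then by at most the magnitude of its own noise. So $\mathbb E\|\bar x-x^*\|^2\le\sum_{t\ge1}2^{-t}=1$.

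### 3.3. The minimax risk

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. A *bump* of integer scale $\ell=o(N)$ is a vector $i\mapsto\psi((i-o)/\ell)$ with center $o\in V$. Bumps are *separated* if their centers are at least $(4+2m)\ell$ apart in the maximum norm. A sum $\varphi$ of $q$ separated bumps satisfies
$$\|\varphi\|^2\asymp\|\varphi\|_0\asymp q\ell^d,\qquad\|P\varphi\|\asymp\ell^{-m}\|\varphi\|,\qquad\|P'P\varphi\|\le C\ell^{-2m}\|\varphi\|.\tag{6}$$
The upper bounds follow from the smoothness of $\psi$. For the lower bound on $\|P\varphi\|$, apply $m$ times to each bump the inequality $\|w\|\le C\ell\|\Delta_1w\|$, valid for $w$ supported in a cube of side $C\ell$.

The following benchmark is proved by a standard argument.

**Proposition 2.** *Every estimator satisfies $\sup_{x^*\in\mathcal S}\mathbb E\|\hat x-x^*\|^2\ge c\mathcal R^*$.*

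*Proof.* Let $\ell=\lceil(k\log n/R^2)^{1/(2m+d)}\rceil$. By (2), $\ell\to\infty$ and $\ell^d=o(k)$. Form $q=\lfloor ck/\ell^d\rfloor$ groups, each of at least $cn^\delta$ bumps of scale $\ell$, with all bumps separated. Rescale each bump to have squared norm $c_1\log n$.

Choose one bump from each group, uniformly and independently, and let $x^*$ be their sum. For small $c_1$, (6) gives $x^*\in\mathcal S$. The groups are independent estimation problems, and two alternatives within a group have Kullback–Leibler divergence $c_1\log n$. For small $c_1$, Fano's inequality gives Bayes risk at least $c\log n$ per group. Finally, $q\log n\asymp\mathcal R^*$. ∎

## 4. Lower bounds for formulations of low level

In this section $x$ is any solution of the penalized level-$r$ relaxation, and $j=r-1$. All statements also cover the $\ell_1$ approximation and `persp`, with $j=0$.

The idea is that accuracy on the support of the signal bounds $\lambda$ and $\tau$ from above. With such parameters, a low-level relaxation fits narrow fluctuations of the noise across the much larger region where the signal vanishes.

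### 4.1. Optimality conditions

For $\eta,\varphi\ge0$, consider the affine maps
$$\begin{aligned}\text{scaling:}\quad&(z,x,\Gamma)\mapsto(z\mathbf 1_{\eta>0},\ \eta x,\ \eta\Gamma\eta),\\ \text{shift:}\quad&(z,x,\Gamma)\mapsto(z+(1-z)\mathbf 1_{\varphi>0},\ x+\varphi,\ \Gamma+x\varphi'+\varphi x'+\varphi\varphi').\end{aligned}$$
Both send generators of $\mathcal H_T$ to generators, and both preserve $\Gamma\succeq xx'$. Hence they preserve feasibility at level $r$.

For the $\ell_1$ approximation and `persp`, the residual $g=y-Qx$ satisfies
$$g_i\le\tau,\qquad x_ig_i\ge x_i(\tau-x_i)_+.\tag{7}$$
This follows from the KKT conditions. For `persp`, eliminating $z_i$ leaves $x_i^2$ plus a penalty with derivative $2(\tau-x_i)_+$.

We localize the optimality conditions with exponential weights, in the manner of Agmon [1].

**Proposition 3.** *For every cube $B\subseteq V$ and $H\ge1$ there is a weight $\chi:V\to(0,1]$ with $\chi=1$ on $B$ and $\chi_i\le e^{2-\operatorname{dist}(i,B)/(C_0H)}$, where $C_0$ is a constant. It equals $1$ everywhere if $H\ge N$. Whenever $\lambda\le H^{2m}$,*
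$$\|\chi x\|_Q\le2Y,\qquad\tau\sum_{i\in B}x_i\le4Y^2,\qquad\text{where } Y=\|\chi y\|_{Q^{-1}}.$$

*Proof.* Let $\rho=C_0H$. Mollify the periodic function $(\operatorname{dist}(\cdot,B)/\rho-1)_+$ on $\mathbb R^d$ at radius $\rho$ to obtain $\phi$, and set $\chi=e^{-\phi}$. For $C_0\ge\sqrt d$ this has the stated pointwise properties. The derivatives of $\phi$ of order $t\geq1$ are $O(\rho^{-t})$. So for each axis difference $\Delta$ and $1\le t\le m$, we have $|\Delta^t\chi^{\pm1}|\le C\rho^{-t}\chi^{\pm1}$.

The discrete Leibniz rule now gives, for any $v$,
$$\Delta^m(\chi^{\pm1}v)=\chi^{\pm1}(\Delta^mv+E_\pm),\qquad\|E_\pm\|\le C\sum_{t=1}^m\rho^{-t}\|\Delta^{m-t}v\|.$$
In the Fourier basis, $\lambda^{(m-t)/(2m)}\|\Delta^{m-t}v\|\le\|v\|_Q$. Hence $\sqrt\lambda\|E_\pm\|\le(C/C_0)\|v\|_Q$, and $(\chi v)'Q(\chi^{-1}v)\ge\frac12\|v\|_Q^2$ for large $C_0$. Equivalently,
$$(\chi^2u)'Qu\ge\tfrac12\|\chi u\|_Q^2\quad\text{for all }u.\tag{8}$$

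*Case 1: level $r$.* Put $X=\|\chi x\|_Q$ and $\mathcal E=\langle Q,\chi\Gamma\chi\rangle\ge X^2$. Stationarity under scalings near $\eta=\mathbf 1$ gives
$$(Q\Gamma)_{ii}=x_iy_i\quad\text{for all }i.\tag{9}$$
Write $\Gamma$ as a sum of matrices $uu'$ and apply (8) and (9). This gives $\frac12\mathcal E\le(\chi x)'(\chi y)\le\sqrt{\mathcal E}\,Y$, so $X^2\le\mathcal E\le4Y^2$.

Next scale by $\eta=1-\chi$. By (9) the cross terms cancel, and the objective changes by at most $\mathcal E-\tau^2\sum_Bz_i$. Optimality gives $\tau^2\sum_Bz_i\le\mathcal E$. Also $\sum_B\Gamma_{ii}\le\mathcal E$, because $Q\succeq I$. Since $x_i^2\le z_i\Gamma_{ii}$, we have $2\tau x_i\le\tau^2z_i+\Gamma_{ii}$. Thus $\tau\sum_Bx_i\le\mathcal E$.

*Case 2: the $\ell_1$ approximation and `persp`.* By (8), $\frac12X^2+\sum_i\chi_i^2x_ig_i\le XY$. The sum is nonnegative by (7), so $X\le2Y$. Also by (7), $\tau x_i\le x_ig_i+x_i^2$. Hence $\tau\sum_Bx_i\le XY+\frac12X^2\le4Y^2$. ∎

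The next condition is where the size of the convexified blocks enters.

**Proposition 4.** *At level $r$, let $\varphi\ge0$ and $K\succeq0$ satisfy $K_T\succeq\varphi_T\varphi_T'$ for all $|T|\le r$. Then*
$$\varphi'(y-Qx)\le\tau\sqrt{\|\varphi\|_0\,\langle Q,K\rangle}.$$

*Proof.* For $s>0$, let $(z^s,x^s,\Gamma^s)$ be the shift of the solution by $s\varphi$. For $t\in[0,1]$ consider
$$(\tilde z,\tilde x,\tilde\Gamma)=(1-t)(z,x,\Gamma)+t(z^s,x^s,\Gamma^s)+\big(0,0,t(1-t)s^2(K-\varphi\varphi')\big).$$
Its restriction to each $T$ lies in $\mathcal H_T$, since the added matrix is positive semidefinite on $T$. Moreover,
$$\tilde\Gamma-\tilde x\tilde x'=\Gamma-xx'+t(1-t)s^2K\succeq0.$$
So the point is feasible, and the derivative of the objective at $t=0$ is nonnegative. Therefore
$$2s\,\varphi'(y-Qx)\le s^2\langle Q,K\rangle+\tau^2\|\varphi\|_0.$$
Divide by $2s$ and minimize over $s$. ∎

Taking a unit coordinate vector $\varphi$ and $K=\varphi\varphi'$, or using (7), we obtain for all the relaxations
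$$(y-Qx)_i\le\tau\sqrt{Q_{ii}}.\tag{10}$$

### 4.2. Testing the residual against narrow bumps

We now show that, on any $r$ coordinates, narrow bumps are dominated by a moderate multiple of a slowly varying random field. The tool is the following form of Turán's lemma. Write $\iota=\sqrt{-1}$.

**Proposition 5** (Nazarov [14]). *Let $F(t)=\sum_{s=1}^rc_se^{\iota\beta_st}$ with real $\beta_s$. If $E$ is a subset of positive measure of an interval $I$, then $\sup_I|F|\le(A_0|I|/|E|)^{r-1}\sup_E|F|$, where $A_0$ is an absolute constant.*

Identify $V$ with $\mathbb Z^d\cap(-N/2,N/2]^d$, and let $U=V\cap[-N/8,N/8]^d$.

**Proposition 6.** *Let $\ell\le H\le N$ and $\lambda\le H^{2m}$. If $\varphi$ is a sum of separated bumps of scale $\ell$ supported in $U$, then*
$$\varphi'(y-Qx)\le C\tau n(H/\ell)^j.$$

*Proof.* For the $\ell_1$ approximation and `persp` this follows from (7). For level $r$, let $\Xi=s\vartheta/H$, where $s$ is uniform on $[0,1]$ and $\vartheta$ is an independent uniform unit vector in $\mathbb R^d$. Define
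$$f_i=\psi(8i/N)e^{\iota\Xi\cdot i},\qquad K_0=\mathbb E\operatorname{Re}(f\bar f')\succeq0.$$
The $m$-th differences of $f$ are $O(H^{-m})$, so $\langle Q,K_0\rangle\le Cn$.

Let $\alpha\in\mathbb R^V$ have at most $r$ nonzero entries, and put
$$F(\zeta)=\sum_i\alpha_i\psi(8i/N)e^{\iota\zeta\cdot i},\qquad A(\vartheta)^2=\int_0^1|F(s\vartheta/H)|^2ds.$$
Then $\alpha'K_0\alpha=\mathbb EA(\vartheta)^2$. Along each ray, $F$ is an exponential sum with at most $r$ terms. Also $|F(s\vartheta/H)|\le\sqrt2A(\vartheta)$ for at least half of the values $s\in[0,1]$. Proposition 5 therefore gives
$$|F(t\vartheta/H)|\le C(1+t)^jA(\vartheta)\qquad(t\ge0).$$

Let $\varphi_o$ be one of the bumps. Since $\psi(8i/N)=1$ on $U$, Fourier inversion and the rapid decay of $\hat\psi$ give
$$|\alpha'\varphi_o|\le C\int_{\mathbb R^d}|\hat\psi(\zeta)|\,|F(\zeta/\ell)|\,d\zeta\le C(H/\ell)^j\,\mathbb EA(\vartheta).$$
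At most $r$ bumps meet the support of $\alpha$. Hence $(\alpha'\varphi)^2\le C(H/\ell)^{2j}\alpha'K_0\alpha$. Apply Proposition 4 with $K=C(H/\ell)^{2j}K_0$. ∎

### 4.3. A signal that defeats every tuning

**Theorem 2.** *Let $j=r-1<d/2$. There is a signal $x^*\in\mathcal S$ such that, with probability tending to one, every solution $x$ at level $r$, for every $\lambda,\tau\ge0$, satisfies*
$$\|x-x^*\|^2\ge c\,\mathcal R_j/\log^2n.$$
*The same holds for the $\ell_1$ approximation and `persp` with $j=0$.*

*Proof.* For $H\ge1$ define
$$v(H)=\min\{H,(n/k)^{1/(4m-2j)}\},\qquad a(H)=v(H)^{d/2-j}H^{-d/2}.$$
The function $a$ is nonincreasing, $H^{-d/2}\le a(H)\le1$, and $a(sH)\ge s^{-d/2}a(H)$ for $s\ge1$. Let $h>1$ solve $h^{2m}R^2=k\,a(h)^2$. The common value of the two sides is $\mathcal R_j$.

Put $L=\lceil\log_2n\rceil$ and $b=\lfloor c(k/L)^{1/d}\rfloor$. Since $h^{2m}\le k/R^2\le n^{-\delta}k^{2m/d}$, we have $h\le n^{-c}b$.

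*The signal.* Choose translates $B_0,\dots,B_L,B_*$ of $[-b,b]^d$, with centers at least $10b$ apart in the maximum norm, all at distance at least $N/8$ from $U$. This is possible because $Lb=o(N)$.

Let $\psi_t$ be the bump of scale $b$ that equals $1$ on $B_t$. Let $u$ be $a(h)$ times a sum of $\asymp(b/h)^d$ separated bumps of scale $\lceil h\rceil$, placed in the middle half of $B_*$. Set
$$x^*=u+\sum_{t=0}^L2^{-t}\psi_t.$$
By (6),
$$\|u\|^2\asymp b^da(h)^2\asymp\mathcal R_j/L,\qquad\|Pu\|^2\asymp R^2/L.$$
The other components contribute at most $Cb^{d-2m}=o(R^2)$ to $\|Px^*\|^2$, by (2). The support has size at most $CLb^d\le k$. Thus $x^*\in\mathcal S$.

*The noise.* Write $\omega=\omega_m$. The following three events have probability tending to one.

**(E1)** For each of the cubes and each dyadic $H$, the weight from Proposition 3 satisfies $\|\chi\varepsilon\|^2_{Q_H^{-1}}\le C(b^d\omega(H)+L)$.

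For $H\le N$, the mean of the left side is at most $C(b+H)^d\omega(H)$, by (5). Its square root is a $1$-Lipschitz function of $\varepsilon$. Apply Gaussian concentration and a union bound over $O(L^2)$ cases. For $H>N$, use $\chi=\mathbf 1$ and $Q_H\succeq Q_N$.

**(E2)** For each dyadic $\ell\le b$, some sum $\varphi$ of separated bumps of scale $\ell$ in $U$ satisfies $\varphi'\varepsilon\ge cn\ell^{-d/2}$.

Fix $\asymp n/\ell^d$ such bumps, and keep those having positive inner product with $\varepsilon$. Then $\varphi'\varepsilon$ has mean of order $n\ell^{-d/2}$ and variance at most $n$. By Chebyshev's inequality, the failure probabilities sum to $O(b^d/n)$.

**(E3)** At least $cn$ sites of $U$ have $\varepsilon_i\ge C_1$, where $C_1$ is a constant fixed in Step 4. This is the law of large numbers.

Assume these events. Fix $\lambda$, $\tau$ and a solution $x$. Let $H$ be the least dyadic number with $H^{2m}\ge\lambda$, so that $cQ_H\preceq Q\preceq Q_H$. Put $D=b^{-d/2}\|x-x^*\|$. It suffices to derive a contradiction from
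$$D\le\kappa\,a(h)/\sqrt L,\tag{11}$$
where $\kappa$ is a sufficiently small constant.

*Step 1: $\lambda$ is not large.* Suppose first that $H>h$, so that $\lambda\asymp H^{2m}$. Use the weight for $B_*$. The vector $w=P'Pu$ is supported in $B_*$, and $w'x^*=\|Pu\|^2$. By (6) and (11), $|w'(x-x^*)|\le\frac12\|Pu\|^2$. Proposition 3 then gives
$$\tfrac12\|Pu\|^2\le w'x=w'(\chi x)\le\|Pu\|\,\|P(\chi x)\|\le2\|Pu\|\,Y/\sqrt\lambda.$$
Since $b^d\omega(H)+L\le CL(b/h)^d\le CL\|u\|^2$, event (E1) yields
$$H^{2m}R^2/L\le C\big(\|\chi x^*\|^2+L\|u\|^2\big).\tag{12}$$

We use (12) twice. The crude bound $\|u\|^2\le\|x^*\|^2\le Cb^d$ gives $H^{2m}\le CLk/R^2$, and hence $H\le n^{-c}b$. The weight is therefore at most $e^{-n^c}$ on the other components of $x^*$, so $\|\chi x^*\|^2\le2\|u\|^2$. Now (12) gives $H^{2m}\le CLh^{2m}$. Since $d\le2m$, we get $a(H)\ge c\,a(h)/\sqrt L$. Consequently
$$H\le n^{-c}b,\qquad D\le C\kappa\,a(H).\tag{13}$$
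Both conclusions are immediate if $H\le h$.

*Step 2: $\tau$ is not large.* The number $\sigma=\max\{\sqrt{\omega(H)},2D\}$ lies in $[2^{-L},1]$. Choose $t\in\{0,\dots,L\}$ with $\sigma\le2^{-t}\le2\sigma$, and use the weight for $B_t$.

By (13), the other components of $x^*$ contribute at most $1$ to $\|\chi x^*\|^2$, and $L\le b^d\omega(H)$. Thus (E1) gives $Y^2\le Cb^d\sigma^2$. On the other hand,
$$\sum_{i\in B_t}x_i\ge|B_t|\,(2^{-t}-D)\ge b^d\sigma/2.$$
Proposition 3 now implies
$$\tau\le C\big(\sqrt{\omega(H)}+D\big).\tag{14}$$

*Step 3: $H$ is bounded.* Write $v=v(H)$, and choose a dyadic $\ell\le H$ with $H/v\le\ell<2H/v$. Take $\varphi$ from (E2). Both $\varphi$ and $Q\varphi$ vanish on the support of $x^*$, and $\|Q\varphi\|\le C\sqrt n\,v^{2m}$ by (6). Proposition 6 gives
$$cn\ell^{-d/2}\le\varphi'\varepsilon=\varphi'(y-Qx)+(Q\varphi)'(x-x^*)\le C\tau nv^j+C\sqrt{nk}\,v^{2m}D.$$
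Divide by $nv^j$, and use $v^{2m-j}\le\sqrt{n/k}$ and (14). This yields
$$a(H)\le C(\tau+D)\le C\big(\sqrt{\omega(H)}+D\big).$$
For small $\kappa$, (13) lets us absorb $D$ into the left side. Then $a(H)^2\le C\omega(H)$, which implies $v^{d-2j}\le C\log(2H)$. Since $n/k\ge n^\delta$ and $d>2j$, this forces first $v=H$ and then $H\le C$.

*Step 4: bounded $H$ is impossible.* Now $Q\preceq CI$, and $\tau\le C$ by (14). For $i\in U$, inequality (10) gives
$$(Q(x-x^*))_i\ge\varepsilon_i-C_2,$$
where $C_2$ does not depend on $C_1$. Take $C_1=C_2+1$. Then (E3) implies $\|x-x^*\|^2\ge cn$. But (11) implies $\|x-x^*\|^2\le k=o(n)$, a contradiction. ∎

**Remark 2.** Proposition 1 and Theorem 2 also hold for the rank-one hierarchy of [3] with $x\ge0$. Its local constraints are $(\sum_{i\in T}z_i)\Gamma_T\succeq x_Tx_T'$ for $|T|\le r$. Together with $\Gamma\succeq xx'$, they imply (4). They are convex and are preserved by scalings, shifts and positive semidefinite additions, which is all that the proofs use.

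## 5. The threshold and exact rates

**Theorem 3.** *With optimal tuning, level $r$ attains the minimax risk over $\mathcal S$ up to logarithmic factors if and only if $r\ge1+d/2$. For odd $d$ it then attains it up to a constant.*

*If in addition $n\ge k^3/R^4$, the optimally tuned worst-case risk of level $r$ is, up to logarithmic factors,*
$$k\,(R^2/k)^{s/(m+s)},\qquad s=\min\{r-1,\ d/2\}.$$

*Proof.* If $r\ge1+d/2$, apply Proposition 1 with $H^{2m+d}=k\log n/R^2$. The risk is at most $C\mathcal R^*\log n$, and at most $C\mathcal R^*$ when $d$ is odd. Proposition 2 gives the matching lower bound.

Now let $j=r-1<d/2$. Then $\gamma_j>0$ and $j/(m+j)<d/(2m+d)$. By (2), both terms defining $\mathcal R_j$ exceed $n^c\mathcal R^*$, and Theorem 2 rules out optimality.

If $n/k\ge(k/R^2)^2$, then $H=(k/R^2)^{1/(2m+2j)}$ satisfies $v(H)=H$. It therefore equals $h$, and $\mathcal R_j=k(R^2/k)^{j/(m+j)}$. Proposition 1 with this $H$ gives risk at most $C\mathcal R_j\log n$. ∎

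**Example 1.** Consider volume data with second differences, so $d=3$ and $m=2$. Let $R=1$ and $k\asymp n^{1/4}$. Up to logarithms, the risks of levels 1, 2 and 3 are $k$, $k^{2/3}$ and $k^{4/7}$. The last is minimax. ∎

For first differences, Theorem 2 is sharp for the smooth lasso throughout the range (2). In particular, the exponents $1/6$ and $1/4$ in the introduction are exact.

**Proposition 7.** *Let $m=1$. There are $\lambda$ and $\tau$ for which the $\ell_1$ approximation satisfies $\|\hat x-x^*\|^2\le C\mathcal R_0\log n$ with probability tending to one, uniformly over $\mathcal S$.*

*Proof.* Use $h$, $v$ and $a$ from the proof of Theorem 2 with $j=0$. Put $\lambda=h^2$ and $\ell=h/v(h)$, so that $k\ell^{-d}=\mathcal R_0$. Let $\varepsilon_0$ be the projection of $\varepsilon$ onto the frequencies with $\|\zeta\|_\infty\le\pi/\ell$, and let $w=Q^{-1}(\varepsilon-\varepsilon_0)$.

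Counting frequencies as in (5), the coordinates of $\varepsilon_0$ and $w$ have variances at most $C\ell^{-d}$ and $C\ell^{4-d}h^{-4}$, respectively. Either $\ell=1$ and $w=0$, or $(h/\ell)^4=n/k$. So, with probability tending to one,
$$\|\varepsilon_0\|_\infty\le\tau:=C\sqrt{\ell^{-d}\log n},\qquad n\|w\|_\infty^2\le C\mathcal R_0\log n.$$

Let $x_0$ be the estimator computed from $x^*+\varepsilon_0$. Comparing its objective value with that of $x^*$ gives
$$\|x_0-x^*\|^2\le\lambda R^2+4\tau\sqrt k\,\|x_0-x^*\|.$$
Hence $\|x_0-x^*\|^2\le C\mathcal R_0\log n$.

Since $Q$ is a positive definite M-matrix, the estimator for data $y$ is the least element of $\{x\ge0:Qx\ge y-\tau\mathbf 1\}$ [6]. As $Q\mathbf 1=\mathbf 1$, this set contains $x_0+w+\|w\|_\infty\mathbf 1$. Exchanging the roles of the two data vectors gives $\|\hat x-x_0\|_\infty\le2\|w\|_\infty$, and the result follows. ∎

## 6. Conclusions

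The dimension of the lattice determines how much convexification is statistically necessary. For time series and images, moving from separable to pairwise convexification changes the exponent of the risk, and larger blocks cannot change it further. Volumes require triples. The lower bounds concern these relaxations, and not all polynomial-time estimators.

The rates were proved for periodic lattices, centered Gaussian noise and $m\ge d/2$, and the tuning in the upper bounds uses $k$ and $R$. Below the threshold, the exponent is exact for every level when $n\ge k^3/R^4$, and for the first-difference smooth lasso throughout (2). In the remaining cases we have proved the lower bound $\mathcal R_j$ but not a matching upper bound.

## References

1. S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press, 1982.
2. A. Atamtürk and A. Gómez. Strong formulations for quadratic optimization with M-matrices and indicator variables. *Math. Program.* 170, 2018.
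3. A. Atamtürk and A. Gómez. Rank-one convexification for sparse regression. arXiv:1901.10334.
4. A. Atamtürk, A. Gómez and S. Han. Sparse and smooth signal estimation: convexification of L0 formulations. arXiv:1811.02655.
5. S. Choi, S. Fattahi, A. Gómez, S. Han and L. Lozano. Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815.
6. R. W. Cottle and A. F. Veinott. Polyhedral sets having a least element. *Math. Program.* 3, 1972.
7. H. Dong, K. Chen and J. Linderoth. Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083.
8. A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Math. Program.* 106, 2006.
9. A. Frangioni, C. Gentile and J. Hungerford. Decompositions of semidefinite matrices and the perspective reformulation of nonseparable quadratic programs. *Math. Oper. Res.* 45, 2020.
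10. S. Han, A. Gómez and A. Atamtürk. 2×2-convexifications for convex quadratic optimization with indicator variables. arXiv:2004.07448.
11. M. Hebiri and S. van de Geer. The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Stat.* 5, 2011.
12. J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. arXiv:1603.09388.
13. P. Liu, A. Atamtürk, A. Gómez and S. Küçükyavuz. Polyhedral analysis of quadratic optimization problems with Stieltjes matrices and indicators. arXiv:2404.04236.
14. F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5, 1994.
15. V. Sadhanala, Y.-X. Wang and R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400.
16. Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188.
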